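# The critical mixing exponent for adaptive estimation of a center of symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $\theta+X_1,\dots,\theta+X_n$ are observed, where $X=(X_i)$ is a stationary sequence whose law is unknown and is the same as that of $-X$. We show that Stone's theorem on adaptive estimation extends to all such sequences with absolute regularity coefficients $\beta(k)=O((\log k)^{-\gamma})$ if and only if $\gamma>\frac12$. For $\gamma>\frac12$, one nonrandomized translation and scale invariant estimator is asymptotically normal with the least variance available to translation invariant estimators that know the law. For $\gamma=\frac12$ we construct laws with smooth densities, each admitting an efficient $n^{1/2}$-consistent estimator, such that no single estimator is $n^{1/2}$-consistent at all of them. For strong mixing, without the requirement of scale invariance, the critical exponent is 1.

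## 1. Introduction and summary of results

Let $X=(X_i)_{i\in\mathbb Z}$ be a strictly stationary real sequence. Call it *symmetric* if the sequences $X$ and $-X$ have the same law. We observe $Y_i=\theta+X_i$, $1\le i\le n$. An estimator $T$ is *translation invariant* if $T(y_1+c,\dots,y_n+c)=T(y)+c$, *scale invariant* if $T(cy)=cT(y)$ for $c>0$, and *odd* if $T(-y)=-T(y)$.

For an estimator based on $n$ observations put $r(T,R)=E\min\{n(T-\theta)^2,R^2\}$. The accuracy available when the law of $X$ is known is measured by

$$\sigma^2=\sup_{R>0}\ \liminf_{n\to\infty}\ \inf_T\ r(T,R).\tag{1.1}$$

The infimum is over all translation invariant estimators based on $n$ observations, and these may depend on the law. In particular, no sequence of such estimators has a normal limit with variance below $\sigma^2$. We ask for one estimator, not depending on the law, such that

$$\mathcal L\big(n^{1/2}(\hat\theta_n-\theta)\big)\to N(0,\sigma^2).\tag{1.2}$$

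When the $X_i$ are independent with Fisher information $\mathcal I\le\infty$, Stone [17] constructed an estimator with limit $N(0,1/\mathcal I)$ for every symmetric marginal distribution. Together with Hájek's asymptotic minimax bound [7], this gives $\sigma^2=1/\mathcal I$ and (1.2). Symmetry serves to identify $\theta$, and the only other hypothesis in Stone's theorem is independence. We determine how far that hypothesis can be weakened.

Let $\beta(k)$ be the largest difference between the probabilities given to an event by the joint law of $(X_i)_{i\le0}$ and $(X_i)_{i\ge k}$ and by the product of their laws. Let $\alpha(k)\le\beta(k)$ be the same quantity for product events. These are the coefficients of absolute regularity and of strong mixing (see Bradley [1]). Our first result is a lower bound.

**Theorem 1.1.** *There are a family $\mathcal C$ of laws of stationary symmetric sequences and finite positive constants $C$ and $\mathcal I$ with the following properties.*

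(a) *Each law in $\mathcal C$ has infinitely differentiable finite-dimensional densities, and*
$$\beta(k)\le C(\log k)^{-1/2},\qquad \alpha(k)\le C(\log k)^{-1},\qquad k\ge2.$$

(b) *Each law in $\mathcal C$ has $\sigma^2=1/\mathcal I$, and (1.2) holds for a translation invariant estimator depending on that law.*

(c) *Let $T_n$ be any estimators, possibly randomized and not necessarily invariant, and let $\varepsilon_n\downarrow0$. Then for some $\theta$ and some law in $\mathcal C$,*
$$\liminf_{n\to\infty}P\big(n^{1/2}|T_n-\theta|\le\varepsilon_n\log\log n\big)=0.$$

The law in (c) does not vary with $n$. Thus adaptation fails in the pointwise sense of Stone's theorem, and even the rate of convergence is lost. Slightly faster mixing restores the whole theorem.

**Theorem 1.2.** *One nonrandomized translation and scale invariant estimator satisfies (1.2), with $\sigma^2<\infty$, for every stationary symmetric sequence such that*

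$$\beta(k)=O\big((\log k)^{-1/2}(\log\log k)^{-6}\big).\tag{1.3}$$

No densities or moments are assumed. A simpler form of the argument gives the same conclusion, except for scale invariance, under

$$\alpha(k)=O\big((\log k)^{-1}(\log\log k)^{-6}\big).\tag{1.4}$$

Hence adaptation over all stationary symmetric sequences with mixing rate $O((\log k)^{-\gamma})$ is possible *exactly when $\gamma>\frac12$ for absolute regularity, and exactly when $\gamma>1$ for strong mixing*. We do not determine the best powers of $\log\log k$. The estimators are meant to settle existence and are not proposed for practical use.

Gastwirth and Rubin [5] studied fixed robust estimators under dependence. Adaptive estimators for time series driven by independent innovations were obtained by Kreiss [12] and by Drost, Klaassen and Werker [4]. The recent refinements of Stone's theorem by Gupta, Lee and Price [6], Compton and Valiant [2], and Wang and Gao [18] concern independent observations.

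The usual asymptotic theory is not available under (1.3). The central limit theorem for bounded variables asks for $\sum\alpha(k)<\infty$ [10], and Doukhan, Massart and Rio [3] showed that conditions of this kind are essentially sharp even for absolutely regular Markov chains. Logarithmic rates are classical for maximal correlation, where Ibragimov [9] compared variances at successive dyadic scales.

Several ideas used below have earlier sources. The two bounds in Theorem 1.1(a) correspond to the Hilbert–Schmidt and operator norms of a Hankel matrix, as in the Gaussian theory of Ibragimov and Rozanov [11]. Drawing a complicated nuisance function at random, so that it cannot be learned, is the method of Ritov and Bickel [14] and Robins and Ritov [15]. Our estimator iterates a bounded estimating function of Huber's type [8], much as the remedian of Rousseeuw and Bassett [16] iterates the median. The martingale in Section 3 resembles the Bloch martingales of Makarov [13].

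We turn to the estimators. Under (1.3) a sum of bounded scores can be dominated by a few long runs of dependent observations. We therefore add the scores in stages and clip the partial sums at each stage.

Put $K=1024$. A *block* of order $-1$ or $0$ is a single integer. A block of order $j\ge1$ is an interval consisting of $2K+1$ consecutive blocks, called its children. Their orders are alternately $j-2$ and $j-1$, the first and last having order $j-2$. The size $b_j$ of a block of order $j$ satisfies

$$K\le b_j/b_{j-1}\le 2K+1,\qquad j\ge1.$$

Given an integer $m\ge16$, define for $j\ge0$

$$u_j=j+\log m,\quad w_j=4\log u_j,\quad \lambda_j(y)=\frac1{1+\exp(w_j-|y|/w_j)},\quad \psi_j(y)=\int_0^y(1-\lambda_j(x))\,dx.$$

Let $\xi_1,\dots,\xi_N$ be real numbers, $N\ge2$, and let $J$ be the least integer with $b_J\ge N$. Regard $\{1,\dots,b_J\}$ as a block of order $J$, and put $\xi_t=0$ for $t>N$. Set $S_{\{t\}}=\xi_t$. For a block $B$ of order $j\ge1$ in the resulting hierarchy, set

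$$y_B=b_j^{-1/2}\sum_{A\text{ child of }B}S_A,\qquad S_B=b_j^{1/2}\psi_j(y_B).\tag{1.5}$$

The value for the whole interval is the *clipped sum* $S(\xi_1,\dots,\xi_N)$. It is odd, continuously differentiable, and strictly increasing in each argument.

A *design* is a triple $(m,M,T)$. Here $M\ge2$ and $m$ are integers with $M^2\le4\log\log m=w_0$, and

$$T(y_1,\dots,y_m)=y_1+\pi(y_2-y_1,\dots,y_m-y_1)\tag{1.6}$$

for an odd polynomial $\pi$ with rational coefficients. Put $m'=m+\lceil m^{1/2}\rceil$ and $N=\lfloor n/m'\rfloor$. Let $T_{(t)}$ be the value of $T$ on the observations with indices in

$$I_t=\{(t-1)m'+1,\dots,(t-1)m'+m\}.$$

Write $\chi_c(x)=c\tanh(x/c)$. The estimator $\tilde\theta_n$ of the design is the unique root $x$ of

$$S\Big(\chi_{M^2}\big(m^{1/2}(T_{(1)}-x)\big),\dots,\chi_{M^2}\big(m^{1/2}(T_{(N)}-x)\big)\Big)=0.\tag{1.7}$$

It is odd and translation invariant. Here and below, we use the estimate $Y_1$ when $n$ is too small for a definition to apply.

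It remains to choose the design from the data. List all designs, with repetitions, so that the $k$th has $M_k\le k+1$, and denote its estimator by $\tilde\theta_n^k$. Put $q=\lfloor\log\log n\rfloor$. Cut from the sample $2q^6+q^7$ stretches of a common length $\ell$, as large as possible, separated by $\lceil n^{1/2}\rceil$ unused observations. Let $T_{k,a}$ be the value of $\tilde\theta^k_\ell$ on the $a$th stretch. Define

$$\hat d_k=\frac1{2q^6}\sum_{a=1}^{q^6}\min\{\ell(T_{k,2a}-T_{k,2a-1})^2,\,4M_k^2\},\qquad \phi_k(v)=\frac{v}{(1-v/M_k^2)^2},$$

with $\phi_k(v)=\infty$ for $v\ge M_k^2$. Let $\hat\theta_{n,k}$ be the root $x$ of

$$\sum_{a>2q^6}\chi_{M_k}\big(\ell^{1/2}(T_{k,a}-x)\big)=0.$$

Finally let $\hat k$ be the least $k\le q$ that minimizes $\phi_k(\hat d_k+q^{-1/4})$, and put

$$\hat\theta_n=\hat\theta_{n,\hat k}.\tag{1.8}$$

This estimator is nonrandomized and translation invariant. Theorem 5.1 states that under (1.3) or (1.4) we have $\sigma^2<\infty$ and that (1.8) satisfies (1.2).

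Theorem 1.2 follows by a change of units. Let $s_n$ be the first nonzero number among $|Y_i-Y_1|$, $i\le n^{1/2}$. If there is none, use the estimate $Y_1$. Otherwise apply (1.8) to $Y_i/s_n$, $2n^{1/2}<i\le n$, and multiply the result by $s_n$. The new estimator is translation and scale invariant.

The case $X=0$ is trivial. In every other case, since a mixing sequence is ergodic, $s_n$ almost surely equals a fixed positive random variable for all large $n$. Making $s_n$ independent of the later observations changes probabilities by at most $\beta(\lfloor n^{1/2}\rfloor)$. For each fixed $s>0$, Theorem 5.1 applies to $X/s$, for which (1.1) equals $\sigma^2/s^2$. Dominated convergence now gives (1.2).

Section 2 proves Theorem 1.1. Section 3 contains the inequality for clipped sums that produces the exponent $\frac12$. Sections 4 and 5 treat (1.7) and (1.8) respectively. We use throughout the inequality

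$$|\operatorname{Cov}(\xi,\eta)|\le4\alpha(k)\|\xi\|_\infty\|\eta\|_\infty\tag{1.9}$$

for real functions of $(X_i)_{i\le0}$ and $(X_i)_{i\ge k}$ respectively ([10], Theorem 17.2.1). For complex functions it holds with 16 in place of 4.

## 2. Properties of the critical sequences

Fix a symmetric, infinitely differentiable density $f$ supported in $[-1,1]$ with finite Fisher information $\mathcal I$. Let $V_i$ have density $f$, let $U_i$ be uniform on $\{-1,1\}$, and let all these variables be independent. We write $|x|$ for the Euclidean norm.

**Proposition 2.1.** *Let $B\subset\mathbb R^d$ be a Borel set and $g(x)=P((V_1,\dots,V_d)+x\in B)$. Then*

$$|\nabla g|\le\mathcal I^{1/2},\qquad |g(x)-g(0)-\langle\nabla g(0),x\rangle|\le C|x|^2,$$

*where $C$ depends only on $f$.*

*Proof.* The variables $\zeta_i=f'(V_i)/f(V_i)$ are independent with mean zero and variance $\mathcal I$. Differentiate $\int_B\prod f(y_i-x_i)\,dy$ in a unit direction $e$. The first derivative is bounded in absolute value by $E|\sum e_i\zeta_i|\le\mathcal I^{1/2}$. The second is bounded by $E|\sum_{i\ne j}e_ie_j\zeta_i\zeta_j|+\int|f''|\le2\mathcal I+\int|f''|$. ∎

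Put $l_p=\lceil\exp\exp 2^p\rceil$ for $p\ge0$ and $\nu_p=\lfloor l_{p-1}^{1/2}\rfloor$ for $p\ge1$. Let $a(l)=1/(l\log l)$ for $l>l_0=16$, and $a(l)=0$ otherwise. A *table* of level $p$ is an even function $\Phi_p:\{-1,1\}^{\nu_p}\to[-1,1]$. Given one table of each level, define

$$W_{p,s}=U_s\,\Phi_p(U_{s-\nu_p},\dots,U_{s-1}),$$

$$\Delta_i=\sum_{p\ge1}\ \sum_{l_{p-1}<l\le l_p}a(l)W_{p,i-l},\qquad X_i=4U_i+V_i+\Delta_i.\tag{2.1}$$

Terms with different values of $s=i-l$ are orthogonal. The $p$th inner sum therefore has $L^2$ norm at most $l_{p-1}^{-1/2}$, and the series converges in $L^2$ and almost surely.

Let $\mathcal C$ be the family of laws of $X$ obtained from all choices of tables. These laws are stationary. They are symmetric, since changing the signs of $U$ and $V$ changes the sign of $X$. Their finite-dimensional densities are infinitely differentiable because $V$ is independent of $4U+\Delta$.

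For $i\ge1$ write $\Delta_i=\Delta_i^0+\Delta_i'+\Delta_i''$, according as $s=i-l$ satisfies $s>\nu_p$, $1\le s\le\nu_p$, or $s\le0$. Then $\Delta^0_i$ is a function of $U_1,\dots,U_i$. A given lag $l$ contributes to $\Delta_i'$ for at most $l^{1/2}$ values of $i$, all at most $2l$. By orthogonality, uniformly in the tables,

$$E\sum_{i\ge k}(\Delta_i')^2\le\sum_{l\ge k/2}l^{1/2}a(l)^2=O(k^{-1/2}),\qquad E\sum_{i\ge k}(\Delta_i'')^2\le\sum_{l\ge k}l\,a(l)^2=O\Big(\frac1{\log k}\Big).\tag{2.2}$$

**Proposition 2.2.** *The mixing bounds of Theorem 1.1(a) hold.*

*Proof.* It suffices to obtain bounds for futures $(X_i)_{k\le i\le k'}$ that are uniform in $k'$. All vectors in this proof are indexed by $k\le i\le k'$.

The vector $X^0=4U+V+\Delta^0$ is independent of the past $(X_i)_{i\le0}$. Condition on all the $U_i$ and on $(V_i)_{i\le0}$. By Proposition 2.1, replacing the future of $X$ by $X^0$ changes the probability of any joint event of past and future by at most $\mathcal I^{1/2}E|\Delta'+\Delta''|$. The same bound holds for the product of the marginal laws. The bound on $\beta(k)$ follows from (2.2).

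For $\alpha(k)$, fix a Borel set $B$ and let $g(x)=P(X^0+x\in B\mid U_1,U_2,\dots)$. Given all the $U_i$ and $(V_i)_{i\le0}$, the future of $X$ lies in $B$ with probability

$$g(\Delta'+\Delta'')=g(0)+\langle c,\Delta''\rangle+O(|\Delta'|+|\Delta''|^2).\tag{2.3}$$

Here $c=\nabla g(0)$ is a function of $U_1,U_2,\dots$, and $|c|^2\le\mathcal I$. Group the terms of $\langle c,\Delta''\rangle$ according to $s\le0$. The groups are orthogonal given $U_1,U_2,\dots$. Since the Hilbert matrix $((i+j-1)^{-1})_{i,j\ge1}$ has norm $\pi$,

$$E\langle c,\Delta''\rangle^2\le E\sum_{s\le0}\Big(\sum_{i}\frac{|c_i|}{(i-s)\log k}\Big)^2\le\frac{\pi^2\mathcal I}{(\log k)^2}.$$

By (2.2), the probability (2.3) is therefore within $O(1/\log k)$ of $g(0)$ in $L^1$. As $g(0)$ is independent of the past, $\alpha(k)=O(1/\log k)$. ∎

**Proposition 2.3.** *Theorem 1.1(b) holds.*

*Proof.* Given $U$, a translation invariant estimator based on the $Y_i$ is a translation invariant estimator based on the independent observations $\theta+V_i$. Hence $\sigma^2\ge1/\mathcal I$.

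Summation by parts gives

$$|\Delta_{i+1}-\Delta_i|\le2\sum_{p\ge1}a(l_{p-1}+1)<1.$$

Thus $Y_{i+1}-Y_i$ is within 3 of $4(U_{i+1}-U_i)\in\{-8,0,8\}$. The differences of the observations therefore determine $U_1,\dots,U_n$, unless these signs are all equal, which has probability $2^{1-n}$. Knowing the tables, we can then form

$$Y_i-4U_i-\Delta_i^0=\theta+V_i+\Delta_i'+\Delta_i'',\qquad n^{1/2}\le i\le n.$$

By Proposition 2.1 and (2.2), the total variation distance between the law of this vector and that of $(\theta+V_i)$ tends to zero. Stone's estimator applied to it is translation invariant and has the limit $N(0,1/\mathcal I)$. ∎

**Proposition 2.4.** *Theorem 1.1(c) holds.*

*Proof.* Draw $\theta$ from $f$. For each level and each pair of opposite sign vectors, draw the corresponding table entry from $f$. All draws are independent of each other and of $(U,V)$.

For large $n$ choose $p$ with $l_p\le n<l_{p+1}$. Then

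$$A:=\sum_{l_{p-1}<l\le l_p}a(l)=2^{p-1}+o(1)\ge\tfrac15\log\log n.$$

Also $\log l_{p-1}\ge(\log n)^{1/4}$, so that $\nu_p/\log n\to\infty$.

Consider the $2n$ windows $(U_{s-\nu_p},\dots,U_{s-1})$ with $-n<s\le n$. Two of them agree up to sign with probability $2^{1-\nu_p}$. This is so even when they overlap, as one sees by revealing the signs from left to right. Outside an event of probability at most $4n^22^{-\nu_p}=o(1)$, the windows therefore call on distinct entries of $\Phi_p$.

Condition on such a $U$, on $V$, on the tables of all other levels, and on the randomization used by $T_n$. The variables $\theta$ and $W_{p,s}$, $-n<s\le n$, are then independent with density $f$. The substitution

$$\theta\mapsto\theta+x,\qquad W_{p,s}\mapsto W_{p,s}-x/A\quad(-n<s\le n)$$

leaves $Y_1,\dots,Y_n$ unchanged and decreases $T_n-\theta$ by $x$. By Proposition 2.1, the conditional distribution function of $T_n-\theta$ is Lipschitz with constant $\mathcal I^{1/2}(1+2n/A^2)^{1/2}$. Hence, averaged over $\theta$ and the tables,

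$$P\big(n^{1/2}|T_n-\theta|\le\varepsilon_n\log\log n\big)=O(\varepsilon_n)+o(1).$$

Fatou's lemma gives (c) for almost every choice of $\theta$ and the tables. ∎

This proves Theorem 1.1.

## 3. Properties of the clipped sums

From now on $X$ is stationary and symmetric and satisfies (1.3) or (1.4). Constants $C$ depend at most on its mixing coefficients. Fix $m\ge16$, and suppose that $|\xi_t|\le w_0$ for all $t$. For a block $B$ of order $j\ge1$ put $\lambda_B=\lambda_j(y_B)$, the loss of slope caused by clipping $B$. Let $\Lambda(t)$ be the sum of $\lambda_B$ over the blocks of positive order that contain $t$.

**Theorem 3.1.** *Let $\xi_t$, $1\le t\le N$, be obtained by applying one odd function, bounded by $w_0$, to $(X_i)_{i\in I_t}$. Then*

$$\frac1N\,ES(\xi_1,\dots,\xi_N)^2+\frac{w_0^3}{11N}\sum_{t=1}^NE\min\{\Lambda(t),1\}\le E\xi_1^2+Cw_0^{-1/2}.$$

The proof rests on two deterministic propositions. They allow us to use absolute regularity once for a whole range of scales.

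The following facts are immediate from the definitions. We have $|\psi_j|\le2w_j^2$, and $\log\lambda_j$ is Lipschitz with constant $1/w_j$. Moreover

$$\lambda_j(y)\le u_j^{-2}\ \text{ if }|y|\le\tfrac12w_j^2,\qquad |y-\psi_j(y)|\ge e^{-1}w_j\lambda_j(y)\ \text{ if }|y|\ge\tfrac12w_j^2.\tag{3.1}$$

Let $\mathcal P_J$ consist of the whole interval $\{1,\dots,b_J\}$. Obtain $\mathcal P_j$ from $\mathcal P_{j+1}$ by splitting each block of order $j+1$ into its children. By induction, the orders of the blocks of $\mathcal P_j$ alternate between $j$ and $j-1$. The partition $\mathcal P_0$ consists of single points, and

$$|S_A|\le2w_j^2|A|^{1/2},\qquad A\in\mathcal P_j.\tag{3.2}$$

For $B\in\mathcal P_j$ of order $j\ge1$, let $z_B$ be $2b_j^{-1/2}$ times the sum of $S_A$ over the neighbors $A$ of $B$ in $\mathcal P_j$. Put

$$D_B=\big(y_B-\psi_j(y_B)\big)\big(y_B+\psi_j(y_B)+z_B\big).$$

**Proposition 3.1.** *For such a block,*

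$$\tfrac1{11}w_0^3\lambda_B-2w_j^4u_j^{-2}\le D_B\le Cw_j^4.$$

*Proof.* The neighbors of $B$ have order $j-1$, so $|z_B|\le8w_j^2K^{-1/2}=w_j^2/4$. The upper bound follows from (3.2).

If $|y_B|\ge w_j^2/2$, both factors of $D_B$ have the sign of $y_B$, and the second has modulus at least $w_j^2/4$. By (3.1), $D_B\ge w_j^3\lambda_B/(4e)\ge w_0^3\lambda_B/11$. If $|y_B|<w_j^2/2$, then (3.1) shows that $|D_B|$ and $w_0^3\lambda_B/11$ are each at most $w_j^4u_j^{-2}$. ∎

Define

$$\mathcal E_j=\sum S_AS_{A'},$$

where the sum is over ordered pairs of equal or adjacent blocks of $\mathcal P_j$. Thus $\mathcal E_J=S(\xi_1,\dots,\xi_N)^2$ and $\mathcal E_0=\sum\xi_t^2+2\sum\xi_t\xi_{t+1}$.

Let $\mathcal W_j$ be the set of pairs $(A,A')$ of nonadjacent blocks of $\mathcal P_j$, with $A$ to the left of $A'$, that lie in equal or adjacent blocks of $\mathcal P_{j+1}$. To pass from $\mathcal E_j$ to $\mathcal E_{j+1}$, first merge blocks and then clip. Merging adds the pairs in $\mathcal W_j$. No two of the blocks that are then clipped are adjacent, so

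$$\mathcal E_{j+1}-\mathcal E_j=2\sum_{(A,A')\in\mathcal W_j}S_AS_{A'}-\sum_{B\text{ of order }j+1}|B|D_B.\tag{3.3}$$

We spread these terms over the points $t$. Let $A^+$ be the right neighbor of $A$ in $\mathcal P_j$, and put

$$h_j(t)=2\sum_{(A,A')\in\mathcal W_j}S_AS_{A'}\frac{1\{t\in A^+\}}{|A^+|}.$$

Put $D_j(t)=D_B$ if $t$ lies in a block $B$ of order $j+1$, and $D_j(t)=0$ otherwise. Let $g_j=h_j-D_j$. These three functions are constant on the blocks of $\mathcal P_j$. They are bounded in absolute value by $Cw_j^4$, because a pair in $\mathcal W_j$ spans a bounded number of blocks. By (3.3),

$$\mathcal E_{j+1}-\mathcal E_j=\sum_{t=1}^{b_J}g_j(t).\tag{3.4}$$

**Proposition 3.2.** *Let $0\le j_0<j_1\le J$ and $u=u_{j_0}$, with $j_1-j_0\le2u$. Put*

$$G=\sum_{j_0\le j<j_1}g_j,\qquad L=C_1u^{1/2}(\log u)^{9/2}.$$

*If $C_1$ is a sufficiently large absolute constant, the proportion of $t\in\{1,\dots,b_J\}$ with $|G(t)|>L$ is at most $2u^{-2}$.*

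*Proof.* Let $Q$ be an interval that is a union of blocks of $\mathcal P_{j+1}$. Let $\mathcal E_j(Q)$ denote the part of $\mathcal E_j$ in which both blocks lie in $Q$. The derivation of (3.3) applies within $Q$. Its right side then differs from $\sum_{t\in Q}g_j(t)$ only in a bounded number of terms near the ends of $Q$. Hence

$$\sum_{t\in Q}g_j(t)=\mathcal E_{j+1}(Q)-\mathcal E_j(Q)+O(w_j^4b_j).\tag{3.5}$$

Also $|\mathcal E_j(Q)|\le3\sum_{A\in\mathcal P_j,\,A\subset Q}S_A^2\le12w_j^4|Q|$. In the range under consideration $w_j\le C\log u$.

For $j_0\le p\le j_1$, let $G_p(t)$ be the average of $G$ over the block $Q\in\mathcal P_p$ containing $t$. The terms $g_j$ with $j\ge p$ are constant on $Q$. The terms with $j<p$ telescope by (3.5), and $\sum_{0\le j<p}b_j\le2|Q|$. Therefore

$$G_p(t)=\sum_{p\le j<j_1}g_j(t)+O((\log u)^4).$$

When $t$ is chosen uniformly, $G_{j_1},G_{j_1-1},\dots,G_{j_0}=G$ is a martingale. The last display bounds its initial value and its increments by $C(\log u)^4$. There are at most $2u$ increments, so Azuma's inequality gives the result. ∎

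*Proof of Theorem 3.1.* Consider first one range $j_0\le j<j_1$ as in Proposition 3.2. Put $H=\sum_{j_0\le j<j_1}h_j$ and

$$\Gamma(t)=\tfrac1{11}w_0^3\min\Big\{\sum\lambda_B,\,1\Big\},$$

where the sum is over the blocks containing $t$ with order in $(j_0,j_1]$. By Proposition 3.1,

$$G(t)+\Gamma(t)-\varepsilon\le H(t),\qquad \varepsilon:=2\sum_{j_0<j\le j_1}w_j^4u_j^{-2}\le Cu^{-1}(\log u)^4.\tag{3.6}$$

We claim that

$$\frac1{b_J}\sum_{t=1}^{b_J}E\big(G(t)+\Gamma(t)\big)\le C(\log u)^{-3/2}.\tag{3.7}$$

Fix $t$, and let $Q$ be the block of $\mathcal P_{j_0}$ containing it. In every product $S_AS_{A'}$ occurring in $H(t)$, the block $A$ lies to the left of $Q$ and $A'$ lies to the right. Each $S_A$ is an odd function of the errors belonging to $A$. The errors on the two sides of $Q$ are at least $k=mb_{j_0-1}$ apart in time, and $\log k\ge u-1$.

Under (1.4), inequality (1.9) gives $|EH(t)|\le Cu(\log u)^4\alpha(k)\le C(\log u)^{-2}$. Then (3.7) follows from (3.6).

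Under (1.3), enlarge $C_1$ so that $\Gamma\le L$ and $\varepsilon\le L$. Let $H^*(t)$ be $H(t)$ truncated to $[-3L,3L]$. Changing the signs of all errors to the left of $Q$ changes the sign of $H^*(t)$. Its mean is therefore zero under the product of the laws of the two sides, and so

$$|EH^*(t)|\le6L\beta(k)\le C(\log u)^{-3/2}.\tag{3.8}$$

When $|G(t)|\le L$, the quantity $G(t)+\Gamma(t)-\varepsilon$ lies in $[-3L,3L]$, and (3.6) shows that it is at most $H^*(t)$. For every realization of the errors, the other values of $t$ form a proportion at most $2u^{-2}$. At those values all the quantities involved are $O(u(\log u)^4)$. Hence

$$\frac1{b_J}\sum_t\big(G(t)+\Gamma(t)\big)\le\frac1{b_J}\sum_tH^*(t)+Cu^{-1}(\log u)^4,$$

and (3.8) gives (3.7).

Now divide $0\le j<J$ into successive ranges, starting from 0 and taking $j_1=\min\{J,\,j_0+\lceil u_{j_0}\rceil\}$. The $i$th range, $i\ge0$, has $u\ge2^i\log m$. The right sides of (3.7) thus sum to at most

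$$C\sum_{i\ge0}(i\log2+\log\log m)^{-3/2}\le Cw_0^{-1/2}.$$

The functions $\Gamma$ of the various ranges sum to at least $w_0^3\min\{\Lambda,1\}/11$. By (3.4), the sums $\sum_tG(t)$ add up to $\mathcal E_J-\mathcal E_0$. Finally $b_J\le(2K+1)N$, and by (1.9)

$$N^{-1}E\mathcal E_0\le E\xi_1^2+8w_0^2\alpha(\lceil m^{1/2}\rceil)\le E\xi_1^2+Cw_0^{-1/2}.$$

The theorem follows. ∎

## 4. Nonadaptive estimators

We first show that (1.7) carries the accuracy of $T$ at sample size $m$ over to arbitrarily large samples.

**Theorem 4.1.** *The estimator of the design $(m,M,T)$ satisfies*

$$\limsup_{n\to\infty}r(\tilde\theta_n,2M)\le(1+2m^{-1/2})(1+80M^{-2})\big(r(T,M^2)+Cw_0^{-1/2}\big).$$

*Proof.* Put $R=2M$, $\chi=\chi_{M^2}$, $Z_t=m^{1/2}(T_{(t)}-\theta)$ and $\xi_t=\chi(Z_t)$. Let $\Sigma(\tau)$ be the clipped sum of the numbers $\chi(Z_t-\tau N^{-1/2})$. Its root is $\hat\tau=(mN)^{1/2}(\tilde\theta_n-\theta)$.

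Suppose that $|\tau|\le R$. Since $\chi$ and the $\psi_j$ are Lipschitz with constant 1, passing from 0 to $\tau$ changes $y_B$ by at most

$$R\,\frac{\min\{|B|,N\}}{(N|B|)^{1/2}}\le R\le w_0.$$

The loss of slope at $B$ is therefore at most $e\lambda_B$, where $\lambda_B$ refers to $\tau=0$. Since $1-\chi'=\chi^2/M^4$, the chain rule gives $-\Sigma'(\tau)\ge N^{1/2}(1-\eta)$, where

$$\eta=\frac1N\sum_{t=1}^N\Big[\frac{2(\xi_t^2+R^2/N)}{M^4}+e\min\{\Lambda(t),1\}\Big].$$

It follows that $(1-\eta)\min\{|\hat\tau|,R\}\le N^{-1/2}|\Sigma(0)|$, and hence

$$\min\{\hat\tau^2,R^2\}\le N^{-1}\Sigma(0)^2+2R^2\eta.\tag{4.1}$$

Let $v=r(T,M^2)+Cw_0^{-1/2}$, with $C$ as in Theorem 3.1. As $E\xi_1^2\le r(T,M^2)$, that theorem bounds the expectation of the right side of (4.1) by

$$v+8M^2\big(2M^{-4}+30w_0^{-3}\big)v+o(1)\le(1+80M^{-2})v+o(1).$$

Here we used $w_0\ge M^2\ge4$. Since $n/(mN)\to m'/m\le1+2m^{-1/2}$, the result follows. ∎

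The next result shows that the countable class (1.6) is large enough.

**Proposition 4.1.** *Suppose that $\sigma^2<\infty$, and let $R,\varepsilon>0$. For infinitely many $m$ there is an estimator $T$ of the form (1.6) with $r(T,R)\le\sigma^2+\varepsilon$.*

*Proof.* By (1.1), for infinitely many $m$ there is a translation invariant $T$ with $r(T,R)\le\sigma^2+\varepsilon/3$. We may take it nonrandomized by fixing a suitable value of the randomization. By symmetry, $T^*(y)=-T(-y)$ has the same risk.

Let $B$ be the set of $y$ whose first nonzero difference $y_i-y_1$ is positive. Form one estimator equal to $T$ on $B$ and to $T^*$ on $-B$, and another with the roles reversed. Let both equal $y_1$ on constant vectors. They are odd and translation invariant, and the average of their risks is at most

$$r(T,R)+R^2P(X_1=\dots=X_m\ne0).$$

The last probability tends to zero by ergodicity and symmetry. For large $m$, one of the two estimators thus has risk at most $\sigma^2+2\varepsilon/3$.

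This estimator is $y_1$ plus an odd measurable function of the differences. By the theorems of Lusin and Weierstrass, that function is a limit in probability of polynomials with rational coefficients. The differences have a symmetric law, so the odd parts of these polynomials have the same limit. The loss is bounded and continuous, which completes the proof. ∎

Define

$$\bar\sigma^2=\inf_k\ \phi_k\Big(\limsup_{n\to\infty}r(\tilde\theta_n^k,2M_k)\Big).$$

**Theorem 4.2.** *We have $\bar\sigma^2\le\sigma^2$. Moreover, for some $s>0$ the value of $\bar\sigma^2$ for the sequence $X/s$ is finite.*

*Proof.* For the first assertion assume that $\sigma^2<\infty$, and fix $M$ and $\varepsilon>0$. Apply Proposition 4.1 with $R=M^2$, and then Theorem 4.1 with $m$ large. This gives a design for which

$$\limsup_{n\to\infty}r(\tilde\theta_n,2M)\le(1+80M^{-2})(\sigma^2+2\varepsilon).$$

Let $M\to\infty$ and $\varepsilon\to0$.

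For the second assertion take $M=20$ and $T(y)=y_1$. Choose $m$ with $w_0\ge M^2$ and $Cw_0^{-1/2}\le1$. Rescaling $X$ does not change its mixing coefficients, and so does not change $C$. Choose $s$ so large that $r(T,M^2)\le1$ for $X/s$. The bound of Theorem 4.1 is then less than $5<M^2$. ∎

## 5. Adaptive estimators

We use the notation introduced with (1.8). Put

$$Z_{k,a}=\ell^{1/2}(T_{k,a}-\theta),\qquad v_k=E\chi_{M_k}(Z_{k,1})^2,\qquad \alpha_n=\alpha(\lceil n^{1/2}\rceil).$$

Each $Z_{k,a}$ has a symmetric law. Note that $q^7\ell/n\to1$, and that $q^c\alpha_n\to0$ for every fixed $c$.

**Proposition 5.1.** *If $\bar\sigma^2<\infty$ and $\varepsilon>0$, then $P(\phi_{\hat k}(v_{\hat k})>\bar\sigma^2+\varepsilon)\to0$.*

*Proof.* Let $Z$ and $Z'$ be independent copies of $Z_{k,1}$, and put $d_k=\frac12E\min\{(Z-Z')^2,4M_k^2\}$. Then

$$v_k\le d_k\le r(\tilde\theta^k_\ell,2M_k).\tag{5.1}$$

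The first inequality holds because $v_k=\frac12E(\chi_{M_k}(Z)-\chi_{M_k}(Z'))^2$. For the second, condition on $|Z|$ and $|Z'|$. Jensen's inequality gives $2d_k\le E\min\{Z^2+Z'^2,4M_k^2\}\le2E\min\{Z^2,4M_k^2\}$.

The function $(1-x^2)_+$ has an integrable Fourier transform. Applying (1.9) to complex exponentials therefore gives $|E\hat d_k-d_k|\le Cq^2\alpha_n$ for $k\le q$. Also by (1.9), $\operatorname{Var}\hat d_k\le Cq^4(q^{-6}+\alpha_n)$. Chebyshev's inequality yields

$$P\Big(\max_{k\le q}|\hat d_k-d_k|>q^{-1/4}\Big)=O(q^{-1/2}).$$

Outside this event, for each $k\le q$,

$$\phi_{\hat k}(v_{\hat k})\le\phi_{\hat k}(\hat d_{\hat k}+q^{-1/4})\le\phi_k(d_k+2q^{-1/4}).$$

Fix a $k$ that nearly attains the infimum defining $\bar\sigma^2$, and use (5.1). ∎

**Proposition 5.2.** *Let $k=k_n\le q$ be nonrandom, and suppose that $\phi_k(v_k)\to v<\infty$. Then $\mathcal L(n^{1/2}(\hat\theta_{n,k}-\theta))\to N(0,v)$.*

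*Proof.* Write $\chi=\chi_{M_k}$, $Q=q^7$ and $\mu=E\chi'(Z_{k,1})=1-v_k/M_k^2$. Either $\mu\ge\frac12$ or $v_k\ge2$. Since $v_k/\mu^2=\phi_k(v_k)$ is eventually bounded, $\mu$ is eventually bounded away from zero. By passing to subsequences we may assume that $\mu$ and $v_k$ converge.

We have $0\le\chi'\le1$ and $|\chi''|\le1$. Taylor's formula and (1.9) give, for each fixed $\tau$,

$$Q^{-1/2}\sum_{a>2q^6}\chi(Z_{k,a}-\tau Q^{-1/2})=Q^{-1/2}\sum_{a>2q^6}\chi(Z_{k,a})-\tau\mu+o_p(1).\tag{5.2}$$

By (1.9), the characteristic function of the first term on the right differs by at most $16Q\alpha_n$ from the one for independent summands. The summands are centered and bounded by $(q+1)Q^{-1/2}\to0$, so this term has the limit $N(0,\lim v_k)$. The left side of (5.2) is strictly decreasing in $\tau$ and vanishes at $(Q\ell)^{1/2}(\hat\theta_{n,k}-\theta)$. The result follows. ∎

**Theorem 5.1.** *Let $X$ be stationary and symmetric and satisfy (1.3) or (1.4). Then $\sigma^2<\infty$, and the estimator (1.8) satisfies (1.2).*

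*Proof.* Suppose first that $\bar\sigma^2<\infty$. Let $g$ be bounded and Lipschitz. The choice $\hat k$ uses only the first $2q^6$ stretches, and the estimators $\hat\theta_{n,k}$ use only the others. By (1.9),

$$Eg\big(n^{1/2}(\hat\theta_n-\theta)\big)=\sum_{k\le q}P(\hat k=k)\,Eg\big(n^{1/2}(\hat\theta_{n,k}-\theta)\big)+O(q\alpha_n).$$

By a subsequence argument, the normal approximation of Proposition 5.2 is uniform over those $k\le q$ with $\phi_k(v_k)\le\bar\sigma^2+1$. Put $\sigma_n^2=\min\{\phi_{\hat k}(v_{\hat k}),\bar\sigma^2\}$, and let $\zeta$ be an independent standard normal variable. Proposition 5.1 now gives

$$Eg\big(n^{1/2}(\hat\theta_n-\theta)\big)=Eg(\sigma_n\zeta)+o(1).\tag{5.3}$$

The estimator $\hat\theta_n$ is one of the competitors in (1.1). Taking $g(x)=\min\{x^2,R^2\}$ in (5.3) for each $R$, we obtain

$$\sigma^2\le\liminf_{n\to\infty}E\sigma_n^2\le\bar\sigma^2.\tag{5.4}$$

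By Theorem 4.2, this argument applies to $X/s$ for some $s>0$. Thus $\sigma^2$ is finite for $X/s$, and therefore for $X$. The first assertion of Theorem 4.2 then gives $\bar\sigma^2\le\sigma^2<\infty$, so (5.3) and (5.4) hold for $X$ itself.

Consequently $\bar\sigma^2=\sigma^2$ and $E\sigma_n^2\to\sigma^2$. Since $\sigma_n^2\le\sigma^2$, it follows that $\sigma_n\to\sigma$ in probability, and (5.3) becomes (1.2). ∎
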